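\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Jsf}{\mathsf{J}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\qsf}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Optimal Load of Cache-Aided Scalar Linear
Function Retrieval under Uncoded Placement}
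\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided scalar linear function retrieval, each of $\Ksf$ users on a
shared link requests a linear combination of $\Nsf$ files over a finite field,
and the demands are known to all users. Wan, Sun, Ji, Tuninetti, and Caire
showed that, with caches of $\Nsf t/\Ksf$ files for an integer
$0\le t\le\Ksf$, any demand matrix of rank $r$ can be served with load
$\big(\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}\big)/\binom{\Ksf}{t}$.
The existing proofs leave out some multicast messages and then construct
coefficients that recover them. This paper replaces that step by a change of
basis. The list of all multicast messages is a sum of wedge products, each with
one factor in the column space of the demand matrix. It therefore lies in the
span of $\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}$ known vectors, and the server
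sends its coordinates. The proof takes about a page, treats all finite fields
at once, and uses only elementary properties of determinants. Together with the
known converse, it gives the optimal worst-case load under uncoded cache
placement.
\end{abstract}

\begin{IEEEkeywords}
Coded caching; uncoded cache placement; scalar linear function retrieval;
wedge product.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Coded caching, due to Maddah-Ali and Niesen (MAN)~\cite{MAN}, concerns a server
that holds $\Nsf$ files and broadcasts to $\Ksf$ users, each able to store
$\Msf$ files. The caches are filled before the requests are known. Each user
then asks for one file, and the server sends multicast messages, each useful to
several users. When $\Nsf\ge\Ksf$, the MAN scheme has the smallest worst-case
load among schemes with uncoded cache placement~\cite{WTP}. Yu, Maddah-Ali, and
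Avestimehr (YMA)~\cite{YMA} settled the case of arbitrary $\Nsf$ and $\Ksf$ by
showing that repeated requests make some multicast messages redundant.

Wan, Sun, Ji, Tuninetti, and Caire~\cite{WSJTC} let each user request a linear
combination of the files over a finite field. Their main theorem says that the
YMA load remains achievable, with the number of distinct requests replaced by
the rank of the demand matrix. Their scheme selects leader users, signs the
terms of each multicast message following the private computation scheme of Sun
and Jafar~\cite{SJ}, and omits the messages that involve no leader. The hard
part is to recover the omitted messages. This is done by a parity argument on
the binary field. On general fields it is done by expanding determinants over
permutations and matching the terms in three cases. Ma and Tuninetti~\cite{MT}
later derived the decoding coefficients recursively from Cramer's rule, and
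described the admissible encoding coefficients through the cycles of a graph.

Both proofs answer the question of how each omitted message depends on the
transmitted ones. The theorem needs less. It is enough that the messages, taken
together, range over a small subspace. This paper contains the following.
\begin{itemize}
\item {\it A direct proof of achievability.}
We prove the theorem of~\cite{WSJTC} for every finite field, every demand
matrix, and every memory size $\Nsf t/\Ksf$ with $t\in[0:\Ksf]$, with the same
placement and subpacketization. The proof evaluates one determinant and makes
one change of basis. It involves no leaders, no decoding coefficients, and no
induction.

\item {\it The earlier decoding identities.}
Although the proof does not need them, we show that the identities recovering
the omitted messages are Laplace expansions of singular matrices.

\item {\it Optimality under uncoded placement.}
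For completeness we include the known converse of~\cite{WTP,YMA}, so that the
characterization of the worst-case load under uncoded placement is
self-contained. Only the gap to coded placement is quoted, from~\cite{YMA2}.
\end{itemize}

The theorems are not new, and our multicast messages agree with those
of~\cite{WSJTC} up to signs. The algebra is classical as well. Our encoder is a
Koszul differential, and our count is the dimension of a graded piece of an
ideal in an exterior algebra~\cite[Ch.~III, \S7]{Bourbaki}. Exterior powers
were used for regenerating codes by Duursma and Wang~\cite{DW}. In caching,
Cai, Guo, Yeung, and Zhang~\cite{CGYZ} use alternating signs, with cancellation
checked term by term, in a many-to-one computation problem. Wan, Wei, Cheng,
and Caire~\cite{WWCC} use determinants as encoding coefficients in a
multi-access model. The contribution here is the change-of-basis proof, which to
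our knowledge has not been given for this theorem.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and recalls the earlier schemes.
Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} proves
achievability, and Section~\ref{sec:conclusion} concludes. The Appendices treat
optimality and the decoding identities. The achievability proof uses neither
Appendix.

\subsection{Notation Convention}
Sets are written in calligraphic letters, column vectors in bold, and system
parameters in sans-serif. We put $[a:b]:=\{a,\ldots,b\}$ and $[n]:=[1:n]$, and
$\binom{x}{y}:=0$ when $x<y$. The $j$-th smallest element of a set $\Sc$ of
integers is $\Sc(j)$. For a matrix $\mathbb{A}$, the submatrix formed by the
rows in $\Sc$, in increasing order, is $\mathbb{A}_{\Sc}$. The standard basis
of $\Fq^{\Ksf}$ is $\ev_1,\ldots,\ev_{\Ksf}$.

\section{System Model and Related Results}
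\label{sec:model}

\subsection{System Model}
\label{sub:system}
We work in the $(\Ksf,\Nsf,\Msf,\qsf)$ model of~\cite{WSJTC}, where $\qsf$ is a
prime power and $\Msf\in[0,\Nsf]$. A server holds independent uniform files
$F_1,\ldots,F_{\Nsf}\in\Fq^{\Bsf}$ and reaches $\Ksf$ users over a noiseless
broadcast link.

{\it Cache Placement Phase.}
Before any demand is known, user $k$ stores a function $Z_k$ of the files,
consisting of at most $\Msf\Bsf$ symbols. The placement is {\it uncoded} if
each $Z_k$ is a fixed subset of the file symbols.

{\it Delivery Phase.}
User $k$ asks for $\sum_{n\in[\Nsf]}y_{k,n}F_n$. The coefficients form the
demand matrix $\mathbb{D}=(y_{k,n})\in\Fq^{\Ksf\times\Nsf}$. The server
broadcasts a function $X$ of $\mathbb{D}$ and the files. The {\it load} is the
number of symbols in $X$ divided by $\Bsf$.

{\it Decoding.}
For every realization of the files, user $k$ must obtain its function from
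$(\mathbb{D},Z_k,X)$.

{\it Objective.}
The infimum, over all $\Bsf$ and all schemes, of the largest load over
$\mathbb{D}$ is denoted by $\Rsf^{\star}$. The same infimum over schemes with
uncoded placement is denoted by $\Rsf^{\star}_{\mathrm u}$.

\subsection{Review of the MAN Placement and of Leader-Based Delivery}
\label{sub:review}

{\it File Split and Placement}~\cite{MAN}.
Let $t\in[0:\Ksf]$, and let $\Bsf$ be a multiple of $\binom{\Ksf}{t}$. Divide
the $\Bsf$ symbol positions into equal parts indexed by the $t$-subsets $\Tc$
of $[\Ksf]$. The subfile $F_{n,\Tc}$ is the restriction of $F_n$ to part $\Tc$.
User $k$ stores $F_{n,\Tc}$ for all $n$ and all $\Tc\ni k$. A fraction $t/\Ksf$
of the sets $\Tc$ contain $k$, so $\Msf=\Nsf t/\Ksf$.

The function requested by user $k$ then consists of the {\it blocks}
\begin{align}
B_{k,\Tc}:=\sum_{n\in[\Nsf]}y_{k,n}F_{n,\Tc}.
\label{eq:block}
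\end{align}
Every user in $\Tc$ can compute $B_{k,\Tc}$ from its cache, whatever $k$ is.

{\it Leader-Based Delivery}~\cite{YMA,WSJTC,MT}.
For each $(t+1)$-subset $\Sc$ of $[\Ksf]$, these schemes form a multicast
message $\sum_{k\in\Sc}\alpha_{\Sc,k}B_{k,\Sc\setminus\{k\}}$ with nonzero
coefficients $\alpha_{\Sc,k}$. They pick a {\it leader set} $\Lc$, that is, a
set of users whose rows are a basis of the row space of $\mathbb{D}$. Only the
messages with $\Sc\cap\Lc\ne\emptyset$ are transmitted. One must then prove
that the remaining messages can be recovered. We use no result from these works
in the proof of Theorem~\ref{thm:ach} below.

\section{Main Results and Discussion}
\label{sec:main}

The following is \cite[Theorem~1]{WSJTC}. It is proved in
Section~\ref{sec:scheme}.

\begin{thm}[Achievability]
\label{thm:ach}
Let $\qsf$ be a prime power, $t\in[0:\Ksf]$, $\Msf=\Nsf t/\Ksf$, and let $\Bsf$
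be a multiple of $\binom{\Ksf}{t}$. With the MAN placement, every demand matrix
$\mathbb{D}$ of rank $r$ over $\Fq$ can be served with load
\begin{align}
\Rsf(\mathbb{D})=\frac{\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}}{\binom{\Ksf}{t}}.
\label{eq:load}
\end{align}
In particular, the worst-case load
\begin{align}
\rho_t:=\frac{\binom{\Ksf}{t+1}-\binom{\Ksf-\min\{\Ksf,\Nsf\}}{t+1}}{\binom{\Ksf}{t}}
\label{eq:worst}
\end{align}
is achievable.
\end{thm}

\begin{rem}[Idea of the proof]
\label{rem:idea}
For $t=0$ and $\Bsf=1$ there is little to prove. The list of the $\Ksf$
requested symbols is $\sum_nF_n\dv_n$, where $\dv_n$ is the $n$-th column of
$\mathbb{D}$. It lies in the column space of $\mathbb{D}$, so $r$ coordinates
describe it. For general $t$ we run the same argument with $F_n\dv_n$ replaced
by the wedge product of $\dv_n$ with the file $F_n$.
\end{rem}

Combining Theorem~\ref{thm:ach} with the converses for single-file retrieval
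gives the next result, whose proof is in Appendix~\ref{app:converse}.

\begin{thm}[Optimality]
\label{thm:opt}
For every prime power $\qsf$ and every $\Msf\in[0,\Nsf]$, the load
$\Rsf^{\star}_{\mathrm u}$ is given by the lower convex envelope of the points
$(\Nsf t/\Ksf,\rho_t)$, $t\in[0:\Ksf]$. Moreover,
$\Rsf^{\star}_{\mathrm u}\le2.00884\,\Rsf^{\star}$, and
$\Rsf^{\star}_{\mathrm u}\le2\Rsf^{\star}$ if $\Nsf\ge\Ksf(\Ksf+1)/2$.
\end{thm}

\begin{rem}[The constant in the gap]
In \cite[Theorem~2]{WSJTC} the gap is given as $2$, by appeal to~\cite{YMA2}.
The constant proved in~\cite{YMA2} for all parameters is $2.00884$. We state
what that reference provides, and we do not claim the constant $2$ when
$\Nsf<\Ksf(\Ksf+1)/2$.
\end{rem}

\begin{rem}[Leader-based delivery]
\label{rem:leaders}
Our server transmits coordinates of the list of multicast messages. It may
equally well transmit the messages that involve a leader, as
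in~\cite{YMA,WSJTC}. Appendix~\ref{app:laplace} shows this and gives the
decoding coefficients.
\end{rem}

\section{Achievable Scheme in Theorem~\ref{thm:ach} for Every Prime Power $\qsf$}
\label{sec:scheme}

For $\vv_0,\ldots,\vv_t\in\Fq^{\Ksf}$, the {\it wedge product}
$\vv_0\wedge\cdots\wedge\vv_t$ is the list of the maximal minors of the matrix
with these columns. Its entries are indexed by the $(t+1)$-subsets $\Sc$ of
$[\Ksf]$:
\begin{align}
(\vv_0\wedge\cdots\wedge\vv_t)_{\Sc}:=\det\big([\vv_0,\ldots,\vv_t]_{\Sc}\big).
\label{eq:wedge}
\end{align}
Since each entry is a determinant, the product is linear in each factor,
changes sign when two factors are exchanged, and vanishes when two factors are
equal. We need nothing else about it.

\subsection{Example}
\label{sub:example}
Take $\Ksf=4$, $\Nsf=2$, $t=1$, and $\Bsf=4$, over any finite field. Regard
file $n$ as the vector $\fv_n=(F_{n,\{1\}},\ldots,F_{n,\{4\}})^{\mathsf T}$, of
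which user $k$ stores entry $k$. Let $\mathbb{D}=[\dv_1,\dv_2]$ be any demand
matrix of rank $2$.

{\it Encoding.}
Let $\wv=\dv_1\wedge\fv_1+\dv_2\wedge\fv_2$. For $i<j$, its entry $\{i,j\}$ is
$B_{i,\{j\}}-B_{j,\{i\}}$. Thus $\wv$ lists six multicast messages.

{\it Delivery.}
Extend $\uv_1=\dv_1$, $\uv_2=\dv_2$ to a basis $\uv_1,\ldots,\uv_4$ of $\Fq^4$,
and write $\fv_1=\sum_ia_i\uv_i$ and $\fv_2=\sum_ib_i\uv_i$. Then
\begin{align*}
\wv=(a_2-b_1)\,\uv_1\wedge\uv_2+a_3\,\uv_1\wedge\uv_3+a_4\,\uv_1\wedge\uv_4
+b_3\,\uv_2\wedge\uv_3+b_4\,\uv_2\wedge\uv_4 .
\end{align*}
The product $\uv_3\wedge\uv_4$ does not occur. The server sends
$a_2-b_1,a_3,a_4,b_3,b_4$.

{\it Decoding.}
Every user rebuilds $\wv$. From entry $\{i,j\}$, users $i$ and $j$ each remove
the block they can compute and obtain the block they lack.

{\it Performance.}
The load is $5/4$, as in~\eqref{eq:load}.

\subsection{General Description}
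\label{sub:general}
Use the placement of Section~\ref{sub:review}. If $t=\Ksf$, every user stores
the library and nothing is sent, so let $t<\Ksf$. The scheme is applied
separately at each symbol position within the subfiles, so we may assume that
$F_{n,\Tc}\in\Fq$. Let $\dv_1,\ldots,\dv_{\Nsf}\in\Fq^{\Ksf}$ be the columns of
$\mathbb{D}$.

{\it Encoding.}
The server forms
\begin{align}
\wv:=\sum_{n\in[\Nsf]}\ \sum_{\Tc\subseteq[\Ksf]:|\Tc|=t}
F_{n,\Tc}\;\dv_n\wedge\ev_{\Tc(1)}\wedge\cdots\wedge\ev_{\Tc(t)}.
\label{eq:w}
\end{align}
Let us compute its entry $W_{\Sc}$. If $\Tc\not\subseteq\Sc$, the matrix
$[\dv_n,\ev_{\Tc(1)},\ldots,\ev_{\Tc(t)}]_{\Sc}$ has a zero column. If
$\Tc=\Sc\setminus\{\Sc(j)\}$, its $j$-th row is $(y_{\Sc(j),n},0,\ldots,0)$,
and deleting this row and the first column leaves an identity matrix. The
determinant is then $(-1)^{j-1}y_{\Sc(j),n}$. Hence, by~\eqref{eq:block},
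\begin{align}
W_{\Sc}=\sum_{j=1}^{t+1}(-1)^{j-1}B_{\Sc(j),\,\Sc\setminus\{\Sc(j)\}}.
\label{eq:WS}
\end{align}

{\it Delivery.}
By a rule agreed in advance, the server and the users compute from $\mathbb{D}$
a basis $\uv_1,\ldots,\uv_{\Ksf}$ of $\Fq^{\Ksf}$ whose first $r$ vectors span
the column space of $\mathbb{D}$. In~\eqref{eq:w}, express each $\dv_n$ in
terms of $\uv_1,\ldots,\uv_r$ and each $\ev_k$ in terms of
$\uv_1,\ldots,\uv_{\Ksf}$, and multiply out. Every resulting term is a multiple
of some $\uv_{i_0}\wedge\cdots\wedge\uv_{i_t}$ with $i_0\le r$. Terms with a
repeated index vanish. In the others, sorting the indices changes at most the
sign. Therefore
\begin{align}
\wv=\sum_{\Ic\subseteq[\Ksf]:\,|\Ic|=t+1,\ \Ic\cap[r]\ne\emptyset}
X_{\Ic}\;\uv_{\Ic(1)}\wedge\cdots\wedge\uv_{\Ic(t+1)}
\label{eq:key}
\end{align}
for some $X_{\Ic}\in\Fq$. The server broadcasts these coefficients $X_{\Ic}$.

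{\it Decoding.}
User $k$ evaluates~\eqref{eq:key} and so learns every $W_{\Sc}$. If $k\in\Tc$,
it computes $B_{k,\Tc}$ from its cache. If $k\notin\Tc$, it
takes~\eqref{eq:WS} with $\Sc=\Tc\cup\{k\}$. One term is $\pm B_{k,\Tc}$. Each
of the others is a signed block $B_{k',\Sc\setminus\{k'\}}$ with
$k\in\Sc\setminus\{k'\}$, which the user computes and subtracts. User $k$ thus
obtains all blocks of its function.

{\it Performance.}
Exactly $\binom{\Ksf-r}{t+1}$ of the $(t+1)$-subsets of $[\Ksf]$ avoid $[r]$.
So the broadcast has $\binom{\Ksf}{t+1}-\binom{\Ksf-r}{t+1}$ symbols, while a
file has $\binom{\Ksf}{t}$ symbols. This gives~\eqref{eq:load}. The load is
nondecreasing in $r$, and $r\le\min\{\Ksf,\Nsf\}$, which
gives~\eqref{eq:worst}. Theorem~\ref{thm:ach} is proved. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:conclusion}
With the MAN placement and alternating signs, the multicast messages are the
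entries of a sum of wedge products. In a basis adapted to the column space of
the demand matrix, $\binom{\Ksf-r}{t+1}$ coordinates of this sum are zero. This
proves the achievability theorem of~\cite{WSJTC} over every finite field. It
also explains why the load depends on the demands only through their rank.

\appendices

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:converse}
Let $\rho:[0,\Ksf]\to\mathbb{R}$ be the lower convex envelope of the points
$(t,\rho_t)$. It is piecewise linear, convex, and nonnegative, and
$\rho(\Ksf)=0$. Hence it is nonincreasing. Dividing the symbol positions
between two instances of Theorem~\ref{thm:ach} gives
$\Rsf^{\star}_{\mathrm u}\le\rho(\Ksf\Msf/\Nsf)$ for rational $\Msf$. The same
bound follows for all $\Msf$ by approximating $\Msf$ from below.

\subsection{Uncoded Placement}
The argument is that of~\cite{WTP,YMA}. Fix a scheme with uncoded placement and
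worst-case load $\Rsf$, and put $\Jsf:=\min\{\Ksf,\Nsf\}$. Choose distinct users
$k_1,\ldots,k_{\Jsf}$ and distinct file indices $n_1,\ldots,n_{\Jsf}$. Let user
$k_i$ request $F_{n_i}$, and let all other users request $F_{n_1}$. Call a
symbol {\it hidden} if, for some $i$, it belongs to $F_{n_i}$ and none of
$k_1,\ldots,k_i$ stores it.

The broadcast and the symbols that are not hidden determine
$F_{n_1},\ldots,F_{n_{\Jsf}}$ in turn. Indeed, any hidden symbol stored by user
$k_i$ lies in a file $F_{n_j}$ with $j<i$. Once those files are known, so is
$Z_{k_i}$, and hence $F_{n_i}$. Thus, with the other symbols fixed, the
broadcast is an injective function of the hidden symbols. There are therefore
at most $\Rsf\Bsf$ hidden symbols.

Now choose the two sequences independently and uniformly at random. A symbol
stored by exactly $s$ users is hidden with probability
\begin{align*}
\sum_{i=1}^{\Jsf}\frac{1}{\Nsf}\cdot\frac{\binom{\Ksf-i}{s}}{\binom{\Ksf}{s}}
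=\frac{\rho_s}{\Nsf}.
\end{align*}
The equality comes from counting the $(s+1)$-subsets of $[\Ksf]$ that meet
$[\Jsf]$ according to their smallest element $i$. Hence $\Rsf$ is at least the
average of $\rho_s$ over the $\Nsf\Bsf$ symbols of the library. The average of
$s$ is at most $\Ksf\Msf/\Nsf$. Since $\rho_s\ge\rho(s)$ and $\rho$ is convex
and nonincreasing, we get $\Rsf\ge\rho(\Ksf\Msf/\Nsf)$.

\subsection{Arbitrary Placement}
We use \cite[Theorem~1]{YMA2}: for binary files and single-file demands, the
optimal worst-case load under arbitrary placement is at least
$\rho(\Ksf\Msf/\Nsf)/2.00884$, and it is at least $\rho(\Ksf\Msf/\Nsf)/2$ if
$\Nsf\ge\Ksf(\Ksf+1)/2$.

Any scheme in our model serves single-file demands. Run $m$ copies of it, embed
files of $\lfloor m\Bsf\log_2\qsf\rfloor$ bits into $\Fq^{m\Bsf}$, and write
the caches and the broadcast in binary. As $m\to\infty$, this changes the
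memory and the load by vanishing amounts. Since $\rho$ is continuous, both
lower bounds apply to $\Rsf^{\star}$. \hfill$\blacksquare$

\section{Proof of the Claim in Remark~\ref{rem:leaders}}
\label{app:laplace}
Keep the notation of Section~\ref{sub:general}, and let
$\mathbb{U}:=[\uv_1,\ldots,\uv_r]$. Then $\mathbb{D}=\mathbb{U}\mathbb{C}$ for
a matrix $\mathbb{C}$ of full row rank. So a set $\Vc$ of $r$ users is a leader
set exactly when $\det(\mathbb{U}_{\Vc})\ne0$.

Fix a leader set $\Lc$ and a $(t+1)$-subset $\Ac$ disjoint from it, and put
$\Bc:=\Ac\cup\Lc$. For all $n$ and $\Tc$, the square matrix
\begin{align*}
[\uv_1,\ldots,\uv_r,\dv_n,\ev_{\Tc(1)},\ldots,\ev_{\Tc(t)}]_{\Bc}
\end{align*}
is singular, because $\dv_n$ is a combination of $\uv_1,\ldots,\uv_r$. Take the
Laplace expansion of its determinant along the first $r$ columns, multiply by
$F_{n,\Tc}$, and sum over $n$ and $\Tc$. By~\eqref{eq:wedge} and~\eqref{eq:w},
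\begin{align}
\sum_{\Vc\subseteq\Bc:|\Vc|=r}(-1)^{\sigma(\Vc)}\det(\mathbb{U}_{\Vc})\,
W_{\Bc\setminus\Vc}=0,
\label{eq:laplace}
\end{align}
where $\sigma(\Vc)$ is the sum of the positions in $\Bc$ of the elements of
$\Vc$. The term $\Vc=\Lc$ is a nonzero multiple of $W_{\Ac}$. In every other
term, $\Bc\setminus\Vc$ contains a leader. So the messages that involve a
leader determine $W_{\Ac}$. \hfill$\blacksquare$

For $\qsf=2$, identity~\eqref{eq:laplace} says that the messages
$W_{\Bc\setminus\Vc}$ sum to zero as $\Vc$ runs over the leader sets inside
$\Bc$. This is the content of \cite[Lemma~1]{WSJTC} and, for single-file
demands, of \cite[Lemma~1]{YMA}.

For general $\qsf$, the signs in~\cite{WSJTC} alternate separately over leaders
and non-leaders. To obtain them from~\eqref{eq:WS}, number the leaders first.
Then multiply each $F_{n,\Tc}$ by $(-1)^{g(g+1)/2}$ with $g=|\Tc\cap\Lc|$, and
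each $W_{\Sc}$ by $(-1)^{h(h-1)/2}$ with $h=|\Sc\cap\Lc|$. In $W_{\Sc}$, the
term of a leader has $g=h-1$ and keeps its sign. The term of a non-leader has
$g=h$ and is multiplied by $(-1)^h$, which restarts the alternation. Thus
\eqref{eq:laplace} also proves that the scheme of~\cite{WSJTC} is decodable.

\end{document}
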